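# A ROBUST PRECONDITIONER OF LINEAR COST FOR GRAD-DIV STABILIZED STOKES EQUATIONS ON UNIFORMLY REFINED MESHES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a preconditioner for the velocity matrix of the grad-div stabilized Stokes equations. The velocities are continuous Lagrange elements of any fixed degree on the uniform refinements of an arbitrary fixed triangular or tetrahedral mesh. This covers the Taylor–Hood and P1isoP2 elements. The preconditioned matrix has condition number at most 2. In exact arithmetic the storage and the work per application are proportional to the number of unknowns, uniformly in the viscosity, the reaction coefficient and the stabilization parameter. The same holds for the set-up, provided that Strassen multiplication is used in three dimensions for degrees at least two. Neither stability of the Scott–Vogelius pair nor a local basis of the divergence-free subspace is required.

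## 1. INTRODUCTION

The subject of this paper is the cost of solving the linear systems produced by grad-div stabilization. Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a polyhedral domain. The stabilized discrete Stokes problem asks for $(u_h,p_h)\in X_h\times M_h$ with

$$a(u_h,v)+(\operatorname{div}v,p_h)=f(v),\qquad(\operatorname{div}u_h,q)=0\qquad\text{for all }(v,q)\in X_h\times M_h,\tag{1.1}$$

where $X_h\subset H_0^1(\Omega)^d$ and

$$a(u,v)=(\nu\nabla u,\nabla v)+(\alpha u,v)+(\xi\operatorname{div}u,\operatorname{div}v),\qquad\nu>0,\quad\alpha,\xi\ge0.\tag{1.2}$$

Let $A$ be the stiffness matrix of $a$, and let $N=\dim X_h$. Olshanskii and Reusken [21] showed that for small $\nu$ the choice $\xi>0$ improves the error bounds and makes the pressure Schur complement easy to precondition. The difficulty moves into $A$. They left open the construction of a preconditioner for $A$ that is robust as $\nu/\xi\to0$ [21, §5]. The same matrix has to be inverted when the stabilization serves as an augmented Lagrangian [15], and in nearly incompressible elasticity.

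The robust multigrid theory of [22, 18] requires that discrete divergence-free fields split stably into local divergence-free fields. It has been applied when the divergence in (1.2) is replaced by a local projection [22, 4], to planar elements of degree $k\ge4$ [17], and on split meshes [11]. The elements for which the stabilization is mainly used fall outside these cases. Even on uniform planar meshes, the computations in [10] show that for $k=2,3$ the Scott–Vogelius inf-sup constant degenerates and vertex patch multigrid is not robust. The recent stability results for uniform tetrahedral meshes [8, 19] concern $k\ge4$.

Two other approaches are always robust, but give no linear bound on the cost. Nested dissection [13] needs $O(N^{3/2})$ operations for the set-up and $O(N\log N)$ per solve if $d=2$. For $d=3$ the counts are $O(N^2)$ and $O(N^{4/3})$. Adaptive coarse spaces [20, 23, 14, 16] enforce a prescribed two-level condition number, but their theory does not bound the size of the coarse problems.

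We solve the problem of [21] on the usual multigrid hierarchies. Let $X_h$ consist of the continuous piecewise polynomial fields of degree $k\ge1$ on a uniform refinement of a simplicial mesh $\mathcal T_1$. Let $\nu,\alpha,\xi$ be constant on each element of $\mathcal T_1$. Theorems 5.3 and 6.3 give a symmetric matrix $Q_A$ with

$$\tfrac12Q_A\le A\le Q_A\tag{1.3}$$

*such that $Q_A^{-1}$ is set up, stored and applied at cost $CN$, where $C$ depends only on $k$ and $\mathcal T_1$.* For $d=3$, $k\ge2$, the linear bound for the set-up uses Strassen multiplication. With classical multiplication it becomes $C_\varepsilon N^{1+\varepsilon}$ for any $\varepsilon>0$. The mesh $\mathcal T_1$ may have singular or nearly singular vertices and edges.

The main case is $k\ge2$. The algorithm is then a multilevel variant of the adaptive GDSW method [14], with the polynomial acceleration of [3]. Our contribution is an a priori bound for its coarse spaces. A subdomain of diameter $sh$ has about $s^{d-1}$ interface unknowns, and we prove that only $O(s^{d-2+\varepsilon})$ of them are retained, on every level and for all parameters. The reason is that on a lattice cube of side $t$ the divergence has a right inverse of norm $O(t)$ after only $O(t^{d-2}\log^2t)$ linear conditions are imposed. This replaces the missing inf-sup condition. The case $k=1$ is treated by a separate, elementary argument.

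We make two remarks on the scope. Uniform refinement is essential in the proofs, and nothing is claimed for general shape regular families. Furthermore, cost means the number of operations and comparisons on real numbers. We do not analyze rounding errors, and the constants in our bounds are large.

In §2 we describe the meshes and collect two facts from linear algebra. The right inverse is constructed in §3 and is used in §4 to cut off velocity fields. The preconditioners for $k\ge2$ and $k=1$ are given in §5 and §6. In §7 we return to (1.1).

## 2. PRELIMINARIES

Let $e_1,\dots,e_d$ be the unit vectors, $e_0=-(e_1+\dots+e_d)$, and $\partial_i=e_i\cdot\nabla$. A closed path in $\mathbb Z^d$ that uses each of the steps $e_0,\dots,e_d$ once spans a simplex. These simplices form the Freudenthal triangulation $\mathcal F$ of $\mathbb R^d$. It is cut out by the hyperplanes $x_l\in\mathbb Z$ and $x_l-x_m\in\mathbb Z$, and it is invariant under the linear maps that permute $e_0,\dots,e_d$.

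Put $\hat T=\{1\ge x_1\ge\dots\ge x_d\ge0\}$, and number the vertices of $\mathcal T_1$. For each $T\in\mathcal T_1$, map $n\hat T$ affinely onto $T$, preserving the order of the vertices. The images of $\mathcal F$ form a conforming mesh $\mathcal T_n$. For $n=2^J$ this is the $J$-th uniform (red) refinement of $\mathcal T_1$, see [5]. We take $X_h=X_n$, the Lagrange space of degree $k$ on $\mathcal T_n$ with zero boundary values. Thus $N$ is of order $n^d$.

An element of $\mathcal T_{n/s}$, together with its fine mesh, is an affine image of $s\hat T$ with the mesh $\mathcal F$. We transform vector fields by the linear part of this map. The divergence is then unchanged. Each of the three terms of $a(u,u)$ changes by a scalar factor, up to constants depending on $\mathcal T_1$.

Simplices are closed, and a facet is a face of dimension $d-1$. We write $\|\cdot\|_U$ for the $L^2$ norm on $U$ and $\|\cdot\|_{a,U}$ for the energy seminorm on $U$. Unless stated otherwise, $C$ depends only on $k$ and $\mathcal T_1$.

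For a subspace $V\subset X_n$ let $A_V:V\to V'$ be the operator of $a$. A symmetric map $R$ with $\frac12A_V^{-1}\le R\le A_V^{-1}$ is called a *solver* for $V$. So (1.3) says that $Q_A^{-1}$ is a solver for $X_n$. The first lemma is standard [24, 3].

**Lemma 2.1.** *Let $V=\sum V_i$, and let $R_i$ be symmetric with $c_0^{-1}A_{V_i}^{-1}\le R_i\le A_{V_i}^{-1}$, $c_0>1$. Assume that every $u\in V$ has a decomposition with $\sum\|u_i\|_a^2\le c_1\|u\|_a^2$, and that $\|\sum u_i\|_a^2\le c_2\sum\|u_i\|_a^2$ for all $u_i\in V_i$. Then $V$ has a solver that applies $A_V$ and each $R_i$ at most $\gamma=\lceil\sqrt{c_0c_1c_2}\,\rceil$ times.*

*Proof.* Put $R=\sum R_i$. By additive Schwarz theory [24, Ch. 2], the spectrum of $RA_V$ lies in $[b_0,b_1]=[(c_0c_1)^{-1},c_2]$. With the Chebyshev polynomial $T_\gamma$ define

$$q(t)=1+T_\gamma\Big(\frac{b_1+b_0-2t}{b_1-b_0}\Big).$$

Then $0\le q\le2$ on $[b_0,b_1]$. Since $T_\gamma(1+x)\ge1+\gamma^2x$ for $x\ge0$, we have $q(0)\ge4$. Hence $(I-q(RA_V)/q(0))A_V^{-1}$ is a solver. ∎

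Below, $\omega=3$ for classical matrix multiplication and $\omega=\log_27<2.81$ for that of Strassen. A symmetric $m\times m$ matrix, possibly singular or indefinite, has a permuted $LDL^T$ factorization in which $D$ has diagonal blocks of order at most two. It can be computed with $O(m^\omega)$ operations [9]. Inverses and Schur complements of semidefinite matrices are therefore available at the same cost.

**Lemma 2.2.** *Let $S>0$ and $\tilde S\ge0$ be symmetric $m\times m$ matrices. With $O(m^\omega)$ operations one can compute a projection $\Pi$ such that*

$$\langle S\Pi x,\Pi x\rangle\le4\langle\tilde Sx,x\rangle\qquad\text{for all }x.$$

*If $S\le4\tilde S$ on some subspace of codimension $r$, then $\dim\ker\Pi\le r$.*

*Proof.* Factorize $4\tilde S-S$ and diagonalize the blocks of $D$ by congruence. The nonnegative diagonal entries give a subspace $G$ on which $S\le4\tilde S$. By the law of inertia it has maximal dimension. The form $\tilde S$ is definite on $G$, and we let $\Pi$ be the $\tilde S$-orthogonal projection onto $G$. ∎

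## 3. THE DIVERGENCE ON THE FREUDENTHAL TRIANGULATION

In §§3–5 we assume $k\ge2$. Let $\mathcal S$ be the space of compactly supported continuous piecewise polynomials of degree $k$ on $\mathcal F$.

Let $g$ be a possibly discontinuous piecewise polynomial of degree $k-1$, and let $\chi$ be any function. We define $\chi\odot g$ on each simplex $\tau$ by multiplying the value of $g|_\tau$ at each Lagrange node $p$ of degree $k-1$ by $\chi(p)$. Then $\chi\odot(\chi'\odot g)=(\chi\chi')\odot g$, and

$$\|\chi\odot g\|_\tau\le C\sup_\tau|\chi|\,\|g\|_\tau,\qquad\|\chi\odot g-\chi g\|_\tau\le C\sup_\tau|\nabla\chi|\,\|g\|_\tau,\tag{3.1}$$

the latter for Lipschitz $\chi$. Put

$$W_i=\operatorname{span}\{\chi\odot\partial_i\phi:\ \phi\in\mathcal S,\ \chi\text{ arbitrary}\},\qquad W=W_0+\dots+W_d.$$

These spaces are invariant under $\chi\,\odot$ and under integer translations, and $\operatorname{div}\mathcal S^d\subset W$. Since $\partial_0+\dots+\partial_d=0$,

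$$W=\sum_{i\ne j}W_i\qquad\text{for each }j=0,\dots,d.\tag{3.2}$$

**Lemma 3.1.** *For $g\in W_i$ the field $v(x)=-e_i\int_0^1g(x-\sigma e_i)\,d\sigma$ belongs to $\mathcal S^d$. It satisfies $\operatorname{div}v=g(\cdot-e_i)-g$ and $\|v\|\le C\|g\|$.*

*Proof.* By symmetry let $i=d$. The two traces of $g$ agree on every facet parallel to $e_d$. Indeed, this is true for $\partial_d\phi$, which is a tangential derivative there. It is preserved by $\chi\,\odot$, because a trace is determined by the nodal values on the facet.

Let $\Gamma(x)=\int_0^\infty g(x-\sigma e_d)\,d\sigma$. The mesh hyperplanes parallel to $e_d$ divide $\mathbb R^d$ into prisms. The other hyperplanes are graphs $x_d=c$ or $x_d=x_l+c$ with $c\in\mathbb Z$, and they do not cross inside a prism. Hence, within a prism, $\Gamma$ is continuous and is a polynomial of degree $k$ on each simplex. Its traces agree across the walls of the prisms because those of $g$ do. The assertions follow from $v=-e_d(\Gamma-\Gamma(\cdot-e_d))$. ∎

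We next identify $W$ with a space of lattice functions. Let $\chi_0$ be the indicator of $[0,1)^d$, and put $H=\chi_0\odot W$, $H_i=\chi_0\odot W_i$. These spaces are finite dimensional, and we give them the Euclidean product of the nodal values. Every $g\in W$ is uniquely a finite sum $\sum_{z\in\mathbb Z^d}g_z(\cdot-z)$ with $g_z\in H$. The $L^2$ norm of $g$ is equivalent to the $\ell^2$ norm of $(g_z)$, and $H_i$-valued sequences give elements of $W_i$.

Let $\pi_i:H\to H_i$ be the orthogonal projection. By (3.2), the map $x\mapsto(\pi_ix)_{i\ne j}$ is injective. Thus there are linear maps $L_{ij}$ with

$$x=\sum_{i\ne j}L_{ij}\pi_ix\qquad\text{for all }x\in H,\quad j=0,\dots,d.\tag{3.3}$$

Write $\Lambda_t=[-t,t]^d$ and $\Delta_i\rho(z)=\rho(z+e_i)-\rho(z)$.

**Lemma 3.2.** *Let $t\ge2$ be an integer. For $\rho:\Lambda_{11t}\cap\mathbb Z^d\to H$ put*

$$\mathcal E(\rho)^2=\sum_{i=0}^d\|\pi_i\Delta_i\rho\|^2_{\ell^2(\Lambda_{10t})}.$$

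*There is a subspace $\mathcal R$ of codimension at most $Ct^{d-2}\log^2t$ on which $\|\rho\|_{\ell^2(\Lambda_t)}\le Ct\,\mathcal E(\rho)$.*

*Proof.* Write $\mathcal E=\mathcal E(\rho)$. We first derive a crude bound. The differences commute, so (3.3) gives

$$\Big|\Big(\prod_{i\ne j}\Delta_i\Big)\rho(z)\Big|\le C\mathcal E\qquad\text{for }z\in\Lambda_{9t},\quad j=0,\dots,d.\tag{3.4}$$

For $d=2$ we require $\rho=0$ on $\Lambda_1$. A point of $\Lambda_{3t}$ is joined to the origin, within $\Lambda_{6t}$, by $O(t)$ steps $\pm e_0,\pm e_2$. Hence (3.4) yields $|\Delta_1\rho|\le Ct\mathcal E$ on $\Lambda_{3t}$. The same holds for $\Delta_2\rho$, so $|\rho|\le Ct^2\mathcal E$ there.

For $d=3$ we require $\rho=0$ within distance one, in the maximum norm, of the coordinate axes. A point of $\Lambda_{3t}$ is joined to the first axis, within $\Lambda_{6t}$, by $O(t)$ steps $\pm e_0,\pm e_3$. Hence $|\Delta_1\Delta_2\rho|\le Ct\mathcal E$ on $\Lambda_{3t}$, and likewise for $\Delta_1\Delta_3\rho$ and $\Delta_2\Delta_3\rho$. Summation from the $i$-th axis gives $|\Delta_i\rho|\le Ct^2\mathcal E$ for $i=1,2,3$. Summation from the origin gives $|\rho|\le Ct^3\mathcal E$.

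In both cases $O(t^{d-2})$ conditions ensure

$$\|\rho\|_{\ell^2(\Lambda_{3t})}\le Ct^5\mathcal E.\tag{3.5}$$

We improve this with an exponential weight of Agmon type. Let

$$\psi(z)=\max\big\{0,\ t^{-5(|z|_\infty-t)_+/t}-t^{-5}\big\}.$$

Then $0\le\psi\le1$, $\psi\ge\frac12$ on $\Lambda_t$, $\psi=0$ outside $\Lambda_{2t}$, and $|\Delta_i\psi|\le Ct^{-1}(\log t)(\psi+t^{-5})$. With (3.5) we obtain

$$\|\pi_i\Delta_i(\psi\rho)\|_{\ell^2}\le C\mathcal E+Ct^{-1}(\log t)\|\psi\rho\|_{\ell^2}.\tag{3.6}$$

Regard $\psi\rho$ as a function on $(\mathbb Z/8t\mathbb Z)^d$, and let $b\ge1$. Call a frequency $\kappa$ *low* if $\operatorname{dist}(\kappa\cdot e_i,8t\mathbb Z)\le b$ for at least two indices $i$. Any two of the $e_i$ belong to a basis of $\mathbb Z^d$, so there are at most $Cb^2t^{d-2}$ low frequencies. We require the Fourier coefficients of $\psi\rho$ to vanish at these.

At every other frequency the symbol of $\Delta_i$ has modulus at least $b/(2t)$ for all but at most one $i$. By (3.3), Parseval's identity and (3.6),

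$$\|\psi\rho\|_{\ell^2}\le\frac{Ct}b\,\mathcal E+\frac{C\log t}b\,\|\psi\rho\|_{\ell^2}.$$

Choose $b$ as a sufficiently large multiple of $\log t$ and absorb the last term. ∎

**Theorem 3.3.** *Let $t\ge2$ be an integer. The space of all $g\in W$ supported in $\Lambda_t$ has a subspace of codimension at most $Ct^{d-2}\log^2t$ with the following property. For each $g$ in it there is a $v\in\mathcal S^d$ such that*

$$\operatorname{div}v=g,\qquad\operatorname{supp}v\subset\Lambda_{12t},\qquad\|v\|+\|\nabla v\|\le Ct\|g\|.$$

*Proof.* Let $G\rho=(\pi_i\Delta_i\rho|_{\Lambda_{10t}})_{i=0}^d$. Lemma 3.2 gives $|\langle g,\rho\rangle|\le Ct\|g\|\,\|G\rho\|$ for $\rho\in\mathcal R$. Hence there is a unique $f=(f_i)\in G\mathcal R$ with $\langle f,G\rho\rangle=\langle g,\rho\rangle$ on $\mathcal R$, and $\|f\|\le Ct\|g\|$.

The linear map $g\mapsto g-G^*f$ takes values in $\mathcal R^\perp$. Its kernel therefore has the stated codimension. On this kernel

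$$g=G^*f=\sum_i\big(f_i(\cdot-e_i)-f_i\big),\qquad f_i\in W_i.$$

Apply Lemma 3.1 to each $f_i$, and use the inverse inequality on $\mathcal F$. ∎

*Remark 1.* The exponent $d-2$ cannot be lowered for $d=3$, $k=2$. Take a unit square in a plane $x_3=c$, $c\in\mathbb Z$, and the vertical facet above its diagonal. Let $v^\pm$ be the polynomials of $v\in\mathcal S^3$ on the two sides of this facet, with $+$ denoting the side where $x_1-x_2$ is larger. With $f=v_1-v_2$, we have on the diagonal

$$2(\partial_1+\partial_2)\operatorname{div}(v^+-v^-)=(\partial_1^2-\partial_2^2)(f^+-f^-).$$

The right side consists of second tangential derivatives along the four sides of the square. These cancel in the sum over all squares of the plane. So each $c$ gives a functional on $W$ that annihilates $\operatorname{div}\mathcal S^3$ and involves only nodes in that plane. It does not annihilate $1_{\{z\}}\odot\partial_1\phi$, where $\phi$ is the nodal function of the midpoint of a diagonal starting at $z$. Thus at least $2t-1$ conditions are necessary.

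## 4. A CUT-OFF THAT CONTROLS THE DIVERGENCE

Let $K=s\hat T$, and let $X(K)$ be the space of restrictions of $\mathcal S^d$ to $K$. Fix a facet $F$, and number the barycentric coordinates so that $F=\{\lambda_0=0\}$. Let $\varrho(x)$ be $s$ times the second smallest barycentric coordinate of $x$. It vanishes exactly on the *wire basket*, the union of the faces of dimension $d-2$. Off the wire basket we use the face function

$$\theta=\frac{\prod_{i\ne0}\lambda_i}{\sum_j\prod_{i\ne j}\lambda_i},$$

of a kind familiar from substructuring [24]. It equals $1$ on $F$ and $0$ on the other facets. We have

$$|\nabla\varrho|\le C,\qquad\operatorname{vol}\{\varrho\le r\}\le Cs^{d-2}r^2,\qquad|\nabla^m\theta|\le C\varrho^{-m}\quad(m=1,2).\tag{4.1}$$

For the last bound, let $\lambda_j$ be the smallest coordinate at the given point. Then $\theta$ is a smooth function of the ratios $\lambda_j/\lambda_i\in[0,1]$, $i\ne j$, and $s\lambda_i\ge\varrho$ for these $i$.

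For integers $1\le l\le L$ and for $R>0$ put

$$\theta_l=L\theta-l+\tfrac12,\qquad Z_l=\{x\in K:\ \varrho\ge R/2,\ |\theta_l|\le\tfrac13\}.$$

The set $Z_l$ does not meet $\partial K$. The next result is a discrete form of the classical cut-off with a Bogovskiĭ correction.

**Theorem 4.1.** *There is a constant $C_0$ such that the following holds for $R\ge C_0L$. The space of all $u\in X(K)$ that vanish on $\{\varrho\le R\}$ has a subspace of codimension at most $CL^2s^{d-2}\log^3(2s)$ in which every $u$ admits a $w\in X(K)$ with these properties:*

(i) *At the points of $K\setminus Z_l$ with $\theta_l>0$ we have $w=u$. At the other points of $K\setminus Z_l$ we have $w=0$.*

(ii) *$\|w\|_K\le C\|u\|_K$ and $\|\nabla w\|_K\le C\|\nabla u\|_K$.*

(iii) *$\|\operatorname{div}w\|_\tau\le C\|\operatorname{div}u\|_\tau$ for every simplex $\tau\subset K$ of $\mathcal F$.*

*Proof.* Fix a smooth $\eta:\mathbb R\to[0,1]$ that equals $0$ below $-\frac16$ and $1$ above $\frac16$. Let $\chi=\eta(\theta_l)$, with $\chi=0$ on the wire basket. Let $I$ be Lagrange interpolation of degree $k$, and put

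$$w_0=I(\chi u),\qquad g=\operatorname{div}w_0-\chi\odot\operatorname{div}u.$$

Call $\tau$ *active* if it lies in $\{\varrho\ge R\}$ and meets $\{|\theta_l|\le\frac16\}$. Let $U$ be the union of the active simplices. For large $C_0$, (4.1) gives $|\theta_l|\le\frac14$ on $U$. On any other simplex one of $u=0$, $\chi=0$, $\chi=1$ holds identically. Hence $w_0$ satisfies (i), and $g$ is supported in $U$. We remove $g$ by corrections supported in $Z_l$.

*Step 1: a Whitney covering.* For $x\in U$ let $t(x)=\epsilon\varrho(x)/L$, and let $D(x)$ be the ball of radius $50t(x)$ about $x$. Fix $\epsilon$ so small that the Lipschitz constant of $t$ is at most $1/200$, and that $\theta_l$ differs from $\theta_l(x)$ by at most $\frac1{12}$ on $D(x)\cap K$. This is possible by (4.1). Then $D(x)\cap K\subset Z_l$, and so $D(x)\subset Z_l$. Enlarge $C_0$ so that $t\ge3$ on $U$.

Choose a maximal set of points $x_\mu\in U$ such that the balls of radius $t_\mu/8$ about them are disjoint, where $t_\mu=t(x_\mu)$. The balls of radius $t_\mu/2$ cover $U$, and the balls $D_\mu=D(x_\mu)$ have bounded overlap. There are Lipschitz functions $0\le\phi_\mu\le1$, supported in the balls of radius $t_\mu$, with $|\nabla\phi_\mu|\le C/t_\mu$ and $\sum\phi_\mu=1$ on $U$. By (4.1),

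$$\#\{\mu:\ t\le t_\mu<2t\}\le CL^2(s/t)^{d-2},\qquad|\nabla^m\chi|\le Ct_\mu^{-m}\ \text{ on }D_\mu\quad(m=1,2).\tag{4.2}$$

We have $g=\sum g_\mu$ with $g_\mu=\phi_\mu\odot g\in W$.

*Step 2: the local correction.* Fix $\mu$, and write $t=t_\mu$, $D=D_\mu$ and $f=\phi_\mu\nabla\chi\cdot u$. We impose the $d+1$ conditions $\int_Du=0$ and $\int f=0$. Then $\|u\|_D\le Ct\|\nabla u\|_D$, and

$$\|f\|\le Ct^{-1}\|u\|_D,\qquad\|\nabla f\|\le Ct^{-1}\|\nabla u\|_D.\tag{4.3}$$

On a simplex $\tau\subset D$ the expression $g-\nabla\chi\cdot u$ is bilinear in $(\chi,u)$. It vanishes if $\chi$ is constant, and also if $\chi$ is affine and $u$ is constant. Taylor expansion gives

$$\|g-\nabla\chi\cdot u\|_\tau\le C\big(t^{-1}\|\nabla u\|_\tau+t^{-2}\|u\|_\tau\big),\qquad\|g\|_\tau\le Ct^{-1}\|u\|_\tau.$$

Together with (3.1) this yields

$$\|g_\mu-f\|\le Ct^{-1}\|\nabla u\|_D.\tag{4.4}$$

We use the Bogovskiĭ operator on the ball of radius $t$ about $x_\mu$ [12, §III.3]. It is linear, and maps a function $f\in H_0^1$ of mean zero to a field $\Phi\in(H_0^2)^d$ with

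$$\operatorname{div}\Phi=f,\qquad t^{-1}\|\Phi\|+\|\nabla\Phi\|\le C\|f\|,\qquad\|\nabla^2\Phi\|\le C\|\nabla f\|.$$

Since $d\le3$, we have $\|\Phi-I\Phi\|_{H^1}\le C\|\nabla^2\Phi\|$. The remainder $g'=g_\mu-\operatorname{div}I\Phi$ lies in $W$ and depends linearly on $u$. By (4.3) and (4.4),

$$\|g'\|\le Ct^{-1}\|\nabla u\|_D.$$

It is supported in a lattice cube of half side at most $2t$, centered at a lattice point nearest to $x_\mu$. After $Ct^{d-2}\log^2t$ further conditions on $u$, Theorem 3.3 gives a field $v'$ supported in $D$ with $\operatorname{div}v'=g'$ and $\|v'\|+\|\nabla v'\|\le C\|\nabla u\|_D$. Thus $v_\mu=I\Phi+v'$ is supported in $D$ and satisfies

$$\operatorname{div}v_\mu=g_\mu,\qquad\|\nabla v_\mu\|\le C\|\nabla u\|_D,\qquad\|v_\mu\|\le C(\|u\|_D+\|\nabla u\|_D).\tag{4.5}$$

*Step 3: summation.* Put $w=w_0-\sum v_\mu$. Property (i) holds because $D_\mu\subset Z_l$. Property (iii) follows from the identity $\operatorname{div}w=\chi\odot\operatorname{div}u$.

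For (ii), note that $\|w_0\|_K\le C\|u\|_K$ and

$$\|\nabla w_0\|_K^2\le C\|\nabla u\|_K^2+C\sum_\mu t_\mu^{-2}\|u\|_{D_\mu}^2\le C\|\nabla u\|_K^2.$$

The sum $\sum v_\mu$ obeys the same bounds, by (4.5), the bounded overlap and the inverse inequality $\|\nabla u\|_K\le C\|u\|_K$.

By (4.2), each dyadic range of $t_\mu$ costs at most $CL^2s^{d-2}\log^2(2s)$ conditions. There are at most $C\log(2s)$ such ranges. ∎

## 5. PRECONDITIONING THE VELOCITY PROBLEM FOR $k\ge2$

In this section $\nu$ and $\alpha$ are constant on each element of $\mathcal T_1$. The parameter $\xi\ge0$ need only be constant on each element of $\mathcal T_n$, $n=2^J$.

Fix $0<\delta\le1/100$, and put

$$m_0=0,\qquad m_{j+1}=\min\{J,\lfloor(1+\delta)m_j\rfloor+1\},\qquad s_j=2^{m_j}.$$

We stop at the first index $\ell$ with $s_\ell=n$. Then

$$s_{j+1}\le2s_j^{1+\delta}\quad(j<\ell),\qquad(1+\delta)^{j-2}\le m_j<2^j\quad(1\le j\le\ell).\tag{5.1}$$

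The elements of $\mathcal T_{n/s_j}$ are called *$j$-cells*. We construct spaces $X_n=V_0\supset V_1\supset\dots\supset V_\ell$. Each basis function of $V_j$ will be attached to a face, of any dimension, of $\mathcal T_{n/s_j}$, with the following property.

**(B)** On a cell or facet $\sigma$ of $\mathcal T_{n/s_j}$, the basis functions attached to faces of $\sigma$ are linearly independent, and all others vanish.

For $V_0$ we use the nodal basis. Suppose that $V_j$ is given. Assign each of its basis functions to the smallest face of $\mathcal T_{n/s_{j+1}}$ that contains the face to which the function is attached. This divides the coefficients of $u\in V_j$ into interior coefficients of $(j+1)$-cells, vectors $u_F$ for the interior facets $F$, and wire basket coefficients. The last two groups are the *interface coefficients*.

For an interface vector $x$, let $\mathcal Hx\in V_j$ be its extension of minimal energy. It is computed cell by cell. Vectors given on a single facet are first extended by zero.

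For an interior facet $F$, with adjacent $(j+1)$-cells $K^\pm$, define

$$\langle S_Fx,x\rangle=\sum_\pm\|\mathcal Hx\|_{a,K^\pm}^2,\qquad\langle\tilde S_Fx,x\rangle=\sum_\pm\min\{\|v\|_{a,K^\pm}^2:\ v\in V_j,\ v_F=x\}.$$

Let $\Pi_F$ be the projection given by Lemma 2.2. For $u\in V_j$ with interface vector $x$ put

$$u^F=\mathcal H(\Pi_Fu_F),\qquad P_ju=\mathcal Hx-\sum_Fu^F.$$

Then $P_j$ is a projection onto

$$V_{j+1}=\{\mathcal Hx:\ \Pi_Fx_F=0\text{ for all }F\}.$$

As a basis of $V_{j+1}$ we take the extensions of the wire basket unit vectors and of bases of the spaces $\ker\Pi_F$. They are attached to the corresponding faces of $\mathcal T_{n/s_{j+1}}$. Property (B) is inherited, because $\mathcal Hx$ vanishes on a cell on which $x$ vanishes.

**Lemma 5.1.** *Let $U$ be a union of $(j+1)$-cells. Assume that $u\in V_j$ coincides outside $U$ with some $y\in V_{j+1}$; this is no restriction if $U=\bar\Omega$. Then $P_ju=y$ outside $U$, and*

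$$\sum_F\|u^F\|_a^2\le16\|u\|_{a,U}^2,\qquad\|P_ju\|_{a,U}\le9\|u\|_{a,U}.$$

*Proof.* If $F$ belongs to a cell outside $U$, then $u_F=y_F$ by (B), and so $u^F=0$. This gives $P_ju=y$ outside $U$. For the other facets, Lemma 2.2 gives

$$\|u^F\|_a^2\le4\langle\tilde S_Fu_F,u_F\rangle\le4\|u\|_{a,K^+\cup K^-}^2.$$

A cell has at most four facets. This proves the first inequality, and also $\|\sum_Fu^F\|_a\le8\|u\|_{a,U}$. Finally, $\|\mathcal Hx\|_{a,U}\le\|u\|_{a,U}$. ∎

Let $r_j$ be the largest number of basis functions of $V_j$ attached to the faces of one $j$-cell.

**Theorem 5.2.** *For $0\le j\le\ell$ we have*

$$r_j\le C^{(j+1)^2}s_j^{d-2}\le C_\delta s_j^{d-2+\delta},$$

*with constants independent of $n,\nu,\alpha,\xi$.*

*Proof.* Let $K$ be a $(j+1)$-cell with an interior facet $F$. We work in reference coordinates, so that $K=s\hat T$ with $s=s_{j+1}$. Since $\nu$ and $\alpha$ are constant on $K$, the field $w$ of Theorem 4.1 satisfies $\|w\|_{a,K}\le C_1\|u\|_{a,K}$, with $C_1$ independent of the parameters.

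This field need not belong to $V_j$, and projecting it costs a factor $9^j$. We compensate by averaging cut-offs over disjoint layers, as in De Giorgi's slicing argument. Take

$$L=\lceil(C_19^j)^2\rceil,\qquad R=C_0Ls_j.$$

Let $U_l$ be the union of the $j$-cells that meet $Z_l$. These cells have diameter at most $\sqrt d\,s_j$. After enlarging $C_0$, (4.1) gives

$$U_l\subset\{\varrho\ge R/4,\ |\theta_l|<\tfrac12\}.$$

So the sets $U_1,\dots,U_L$ are pairwise disjoint and do not meet $\partial K$.

Consider the fields $u\in V_j|_K$ that vanish on every $j$-cell of $K$ meeting $\{\varrho\le R\}$, and that lie in the subspace of Theorem 4.1 for each $l=1,\dots,L$. By (4.1), the first requirement concerns at most $CL^2(s/s_j)^{d-2}$ cells. These fields thus form a subspace of codimension at most

$$r=CL^2(s/s_j)^{d-2}r_j+CL^3s^{d-2}\log^3(2s).\tag{5.2}$$

Fix such a $u$, and let $w_1,\dots,w_L$ be its cut-offs.

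Define $y_l\in V_j$ by retaining those terms in the basis expansion of $u$ that are attached to faces on which $\theta_l>0$. Let $K'\subset K$ be a $j$-cell not contained in $U_l$. We use (B) and Theorem 4.1(i). If $K'$ meets $\{\varrho\le R\}$, then $u=w_l=y_l=0$ on $K'$. Otherwise, either $\theta_l>\frac13$ on $K'$ and $w_l=y_l=u$, or $\theta_l<-\frac13$ on $K'$ and $w_l=y_l=0$.

Extended by $y_l$, the field $w_l$ is therefore an element of $V_0$ that equals $y_l$ outside $U_l$. Put $\tilde w_l=P_{j-1}\cdots P_0w_l\in V_j$. Applying Lemma 5.1 $j$ times, we find that $\tilde w_l=y_l$ outside $U_l$ and

$$\|\tilde w_l\|_{a,U_l}\le9^jC_1\|u\|_{a,K}.$$

Let $\bar w=L^{-1}\sum_l\tilde w_l$. On each $j$-cell of $K$ this field equals $cu$ for a constant $c\in[0,1]$, plus $L^{-1}\tilde w_l$ if the cell lies in $U_l$. Since the $U_l$ are disjoint,

$$\|\bar w\|_{a,K}\le\|u\|_{a,K}+L^{-1}\Big(\sum_l\|\tilde w_l\|_{a,U_l}^2\Big)^{1/2}\le2\|u\|_{a,K}.$$

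Moreover, $\bar w=u$ on $F$ and $\bar w=0$ on the other facets of $K$. By (B), its interface vector on $K$ is $u_F$ extended by zero. Hence

$$\|\mathcal Hu_F\|_{a,K}^2\le4\|u\|_{a,K}^2.\tag{5.3}$$

The minimizers in the definition of $\tilde S_F$ can be chosen to depend linearly on $x$. Applying (5.3) to them on $K^+$ and $K^-$ shows that $S_F\le4\tilde S_F$ on a subspace of codimension at most $2r$. By Lemma 2.2, $\dim\ker\Pi_F\le2r$.

The wire basket of $K$ carries at most $C(s/s_j)^{d-2}r_j$ coefficients. By (5.1) and the choice of $L$, both $L$ and $\log(2s)$ are at most $C^{j+1}$. Thus (5.2) gives

$$1+r_{j+1}s_{j+1}^{2-d}\le C^{j+1}\big(1+r_js_j^{2-d}\big).$$

This proves the first inequality. The second holds because $\log s_j$ grows exponentially in $j$. ∎

**Theorem 5.3.** *Let $k\ge2$ and $d\in\{2,3\}$. Let $\nu>0$ and $\alpha\ge0$ be piecewise constant on $\mathcal T_1$, and let $\xi\ge0$ be piecewise constant on $\mathcal T_n$. There is a preconditioner satisfying (1.3) whose storage and work per application are at most $CN$. The set-up costs at most $CN$ if $d=2$, and also if $d=3$ and Strassen multiplication is used. For $d=3$, classical multiplication and any $\varepsilon>0$, one obtains set-up cost $C_\varepsilon N^{1+\varepsilon}$, with storage and work per application $C_\varepsilon N$.*

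*Proof.* We solve exactly on $V_\ell$. For $j<\ell$, split $V_j$ into $V_{j+1}$, the spaces of interior functions of the $(j+1)$-cells, and the spaces of extensions $\mathcal Hx$ from single facets. The local problems are solved exactly.

By Lemma 5.1, the decomposition

$$u=(u-\mathcal Hx)+\sum_Fu^F+P_ju$$

has $c_1=1+16+81=98$. At most six of the subspaces are nonzero on any cell, so $c_2=6$. Lemma 2.1 with $c_0=2$ turns a solver for $V_{j+1}$ into a solver for $V_j$, with $\gamma=35$. This defines $Q_A^{-1}$ recursively.

For $1\le j\le\ell$ there are at most $CNs_j^{-d}$ cells on level $j$. By (5.1) and Theorem 5.2, the number of coefficients of $V_{j-1}$ in one of them is at most

$$(s_j/s_{j-1})^dr_{j-1}\le C_\delta s_j^{d-2+4\delta}.$$

All local matrices, including the cell matrices of $V_j$, result from a bounded number of dense factorizations and products of this order per cell. The matrix of $V_\ell$ has order at most $C_\delta s_\ell^{d-2+\delta}$. The set-up therefore costs at most

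$$C_\delta N\sum_{j=0}^\ell s_j^{\,\omega(d-2+4\delta)-d}.$$

The exponent is negative if $d=2$, and also if $d=3$ and $\omega<2.81$. In these cases take $\delta=1/100$. For $d=\omega=3$ the bound is $C_\delta N^{1+4\delta}$.

In one application of $Q_A^{-1}$, each local matrix of a $j$-cell multiplies a vector $O(35^j)$ times. By (5.1), $35^j\le C_\delta s_j^\delta$. The work and the storage are thus bounded by

$$C_\delta N\sum_js_j^{\,d-4+9\delta}\le C_\delta N.\qquad∎$$

*Remark 2.* The algorithm uses only the element matrices and the mesh hierarchy. The spaces $W_i$, the cut-offs and the layers occur only in the proof of Theorem 5.2.

## 6. PRECONDITIONING THE VELOCITY PROBLEM FOR $k=1$

Now let $k=1$, and let $\nu,\alpha,\xi$ be constant on each element of $\mathcal T_1$. We use the hierarchical basis method of [3]. Let $I_n$ be nodal interpolation onto $X_n$, and put $Y_n=\{u\in X_n:I_{n/2}u=0\}$.

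Let $K\in\mathcal T_{n/2}$ have vertices $x_0,\dots,x_d$, in the cyclic order of its lattice path, and edge midpoints $m_{ij}$. It is divided into $d+1$ corner simplices and some inner ones. For $d=2$ there is one inner triangle. For $d=3$ the inner tetrahedra are $[m_{02},m_{13},m_{i-1,i},m_{i,i+1}]$, $i\in\mathbb Z/4\mathbb Z$.

The first lemma is a form of the known strengthened Cauchy–Schwarz inequalities [1, 6].

**Lemma 6.1.** *Let $\beta=2$ for $d=2$ and $\beta=\log_210$ for $d=3$. If $m\le n$ is a power of two, then $\|I_{n/m}u\|_a^2\le Cm^\beta\|u\|_a^2$ for all $u\in X_n$.*

*Proof.* On $K$ we have

$$2\nabla I_{n/2}u=\sum_{\text{corner }\tau}\nabla u|_\tau-\frac1{d-1}\sum_{\text{inner }\tau}\nabla u|_\tau.\tag{6.1}$$

To verify this, apply both sides to $(x_{i+1}-x_i)/2$. The corners at $x_i$ and $x_{i+1}$ contribute $u(x_{i+1})-u(x_i)$. Each other corner shares its edge in this direction with $d-1$ inner simplices, and these terms cancel.

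By (6.1) and the Cauchy–Schwarz inequality, one interpolation step increases $\|\nabla u\|_K^2$ and $\|\operatorname{div}u\|_K^2$ by a factor of at most $4$ for $d=2$, and $10$ for $d=3$. On each element of $\mathcal T_{n/m}$ we also have $\|I_{n/m}u\|^2\le Cm^d\|u\|^2$, and $d\le\beta$. ∎

It remains to treat $Y_n$. We show that the energy decouples along lattice lines inside each coarse element. A reduction to chains was used for scalar anisotropic problems in [2].

**Lemma 6.2.** *There is a form $\tilde a$ on $Y_n$ with $C^{-1}\tilde a\le a\le C\tilde a$ whose linear system can be factorized and solved with $Cn^d$ operations.*

*Proof.* We use the reference coordinates of an element $T\in\mathcal T_1$. Call a node $y$ *ordinary* if $y\equiv e_j\pmod2$ for some $j$. At such a node write $u(y)=\sum_{i\ne j}u_i(y)e_i$, and put $u_j(y)=0$. At even nodes put all $u_i=0$.

For $d=2$ all midpoints are ordinary. On a corner triangle of $K$, the divergence is the difference $u_i(y+e_i)-u_i(y)$ along its edge joining two midpoints. On the inner triangle it is the sum of the three differences. Hence $\|\operatorname{div}u\|_K^2$ is equivalent to the sum of their squares.

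For $d=3$ the midpoints $m_{02}$ and $m_{13}$ are not ordinary, and we call them *diagonal*. For a diagonal node $z\in K$ and each $i$, exactly one of $z\pm e_i$ lies in $K$. This node $y_i$ is ordinary. Define the defect

$$p(z,K)=u(z)-\sum_iu_i(y_i)e_i.$$

Extend $u_i$ to a piecewise linear function on $K$ by giving it the value $u_i(y_i)$ at $z$. It has equal values at the ends of every fine edge parallel to $e_i$, so $\partial_iu_i=0$. Thus $u$ has the same divergence on $K$ as the field with the values $p=p(m_{02},K)$ and $q=p(m_{13},K)$ at the diagonal nodes, and zero at all other nodes.

Suppose that this divergence vanishes. The corner tetrahedra give

$$p\cdot\nabla\lambda_0=p\cdot\nabla\lambda_2=q\cdot\nabla\lambda_1=q\cdot\nabla\lambda_3=0,$$

where the $\lambda_i$ are the barycentric coordinates of $K$. The tetrahedron $[m_{02},m_{13},m_{01},m_{12}]$ gives $p\cdot\nabla\lambda_1=q\cdot\nabla\lambda_3$. Hence $p=0$, and by symmetry $q=0$. It follows that $\|\operatorname{div}u\|_K^2$ is equivalent to $|p|^2+|q|^2$.

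A diagonal node $z\equiv e_i+e_j$ in the interior of $T$ lies in four elements $K$. Their lattice paths differ by exchanging the steps $e_i,e_j$, or the other two steps, or both. The first exchange alters $p(z,K)$ by $\pm(\delta_ie_i-\delta_je_j)$, where

$$\delta_l=u_l(z+e_l)-u_l(z-e_l).$$

The second exchange acts in the same way on the other two indices. So $\sum_K|p(z,K)|^2$ is equivalent to $|p(z,K_z)|^2+\sum_l\delta_l^2$, where $K_z$ is any one of the four elements.

We now choose as unknowns the Cartesian components at nodes on the facets of $\mathcal T_1$, the $u_i(y)$ at the other ordinary nodes, and the $p(z,K_z)$ at the other diagonal nodes. On $Y_n$, both $\|u\|_T^2$ and $\|\nabla u\|_T^2$ are equivalent, after scaling, to the sum of the squares of the unknowns in $T$. Consequently $a$ is equivalent to a weighted sum $\tilde a$ of squares of

- single unknowns,
- differences of $u_i$ at consecutive ordinary nodes of a line parallel to $e_i$,
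- defects $p(z,K)$ with $z\in\partial T$.

Call a node *deep* if all its barycentric coordinates in $T$ are at least $3/n$. The unknowns at deep nodes are either uncoupled or form chains along lattice lines. They are eliminated with $O(n^d)$ operations. Each chain leaves one coupling between the nodes next to its two ends. Since $e_i$ is parallel to an edge of $T$, the barycentric coordinates of these two nodes agree up to a transposition and an error $O(1/n)$.

For every remaining node, sort its barycentric coordinates, multiply them by $n$, and discard the smallest and the largest. This gives a label in $\{0,\dots,n\}^{d-1}$ that does not depend on which $T$ containing the node is used. Each label belongs to at most $C$ unknowns, and coupled unknowns have labels at bounded distance.

For $d=2$ the remaining system is therefore banded. For $d=3$ it has a bounded stencil on a square grid of side $n$. Nested dissection [13] then needs $O(n^3)$ operations for the factorization and $O(n^2\log n)$ for a solve. ∎

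**Theorem 6.3.** *Let $k=1$ and $d\in\{2,3\}$, and let $\nu>0$, $\alpha\ge0$, $\xi\ge0$ be piecewise constant on $\mathcal T_1$. There is a preconditioner satisfying (1.3) whose set-up, storage and work per application are at most $CN$, with classical multiplication.*

*Proof.* Fix a power of two $m$. For $n<m$ we solve directly. Otherwise $X_n=X_{n/m}\oplus Z$, where

$$Z=Y_n\oplus Y_{n/2}\oplus\dots\oplus Y_{2n/m}.$$

By Lemma 6.1 the splitting of $Z$ is stable, with a constant $C(m)$. Lemmas 6.2 and 2.1 give a solver for $Z$ of cost $C(m)n^d$.

Apply Lemma 2.1 to $X_{n/m}\oplus Z$, with $c_0=c_2=2$ and $c_1=Cm^\beta$. The work $\mathcal W(n)$ of the resulting solver satisfies

$$\mathcal W(n)\le Cm^{\beta/2}\,\mathcal W(n/m)+C(m)n^d,$$

where the first constant does not depend on $m$. Since $\beta/2<d$, we can choose $m$ with $Cm^{\beta/2}\le m^d/2$. Then $\mathcal W(n)\le Cn^d$. Set-up and storage are bounded by geometric sums. ∎

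*Remark 3.* Theorems 5.3 and 6.3 also hold if $\nabla u$ in (1.2) is replaced by its symmetric part, as in linear elasticity. For $k\ge2$, add in the proof of Theorem 5.2 the $d(d-1)/2$ conditions that the skew part of $\nabla u$ has mean zero on $K$. Korn's inequality then gives $\|w\|_{a,K}\le C_1\|u\|_{a,K}$. For $k=1$, use (6.1) and the fact that a rigid motion vanishing at the vertices of $K$ is zero.

## 7. THE INEXACT UZAWA METHOD

We return to (1.1), with constant $\nu,\alpha,\xi$. Assume that $M_h$ satisfies the LBB condition

$$\sup_{v\in X_n}\frac{(\operatorname{div}v,q)}{\|\nabla v\|}\ge\hat\beta\|q\|\qquad\text{for all }q\in M_h.\tag{7.1}$$

This concerns the pressure space actually used, such as that of Taylor and Hood, and not $\operatorname{div}X_n$. Let $B$ be the divergence matrix and $\hat M$ the pressure mass matrix. Let $c_MD\le\hat M\le D$, and assume that $B$, $B^T$ and $D^{-1}$ are applied at cost $O(N)$. For Lagrange or piecewise constant pressures, a scaled diagonal of the mass matrix, restricted to mean zero functions, serves as $D$.

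With $Q_S=(\nu+\xi)^{-1}D$, consider the iteration

$$x_{i+1}=x_i+\tfrac12Q_A^{-1}(f-Ax_i-B^Ty_i),\qquad y_{i+1}=y_i+Q_S^{-1}Bx_{i+1}.\tag{7.2}$$

**Corollary 1.** *Under these assumptions, one step of (7.2) costs $O(N)$ operations. The iteration converges with a factor of at most*

$$1-\frac{c_M\hat\beta^2}8\cdot\frac{\nu+\xi}{\nu+\xi+\alpha c_F^2}$$

*in a norm uniformly equivalent to $(\|u\|_a^2+(\nu+\xi)^{-1}\|p\|^2)^{1/2}$. Here $c_F$ is the Friedrichs constant of $\Omega$.*

*Proof.* As in [21, (4.10), (4.11)], condition (7.1) and the inequality $\|\operatorname{div}v\|\le\|\nabla v\|$ give

$$\frac{\hat\beta^2}{\nu+\xi+\alpha c_F^2}\,\hat M\le BA^{-1}B^T\le\frac1{\nu+\xi}\,\hat M.$$

We use the following result of [7], quoted in [21, (5.5)]. Suppose that the velocity preconditioner $Q$ satisfies $(1-\sigma_A)Q\le A<Q$, and that $(1-\sigma_S)Q_S\le BA^{-1}B^T\le Q_S$. Then the convergence factor is at most $1-\frac12(1-\sigma_A)(1-\sigma_S)$ in the norm defined by $\operatorname{diag}(Q-A,Q_S)$.

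Here $Q=2Q_A$. By (1.3) we may take $\sigma_A=\frac34$, and $A\le Q-A\le3A$. ∎

## CONCLUDING REMARKS

On uniform refinements of a fixed simplicial mesh in two or three dimensions, the grad-div matrix of Lagrange elements of any fixed degree has a robust preconditioner of linear cost. For $d=3$, $k\ge2$, the linear bound for the set-up uses Strassen multiplication.

This settles, on such meshes, the case $\xi=1$, $\alpha\in\{0,1\}$ left open in [21]. For an LBB stable pair as in §7, the iteration error for the stabilized Stokes system is reduced by a factor $\varepsilon$ in $O(N\log(1/\varepsilon))$ operations, uniformly in $\nu$.

The constants in the proofs are far from optimal, and no computations are reported here. The practical choice of the coarsening rate and of the polynomial degree $\gamma$ remains to be studied.
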